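# Sharp convergence exponents for the anchored split equality algorithm on spectrally compatible problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shehu, Ogbuisi and Iyiola combined a Halpern anchor with Zhao's norm-free interval of step sizes for the split equality fixed point problem. We determine how much can be gained by choosing the steps well inside this interval, for problems whose mappings enlarge no spectral component of the error. With their prototype parameters, the best worst-case residual within $N$ iterations is $N^{-2/3+o(1)}$, against $N^{-1/2}$ for a constant step. Exponents arbitrarily close to $1$ become attainable if either the anchor or the restriction on the steps is removed. Under a source condition of order $\nu\in[0,1]$, the best exponent for the distance to the solution is $\max\{\nu,4\nu/(3+2\nu)\}$. The lower bounds hold even for steps chosen with full knowledge of the problem. The upper bounds come from an explicit rule which does not use $\nu$.

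**Keywords:** Split equality fixed point problem, Halpern iteration, self-adaptive step size, lower bound, Chebyshev polynomials.

**MSC(2020):** Primary: 47J25; Secondary: 47H09, 65J20.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces. A self-mapping $S$ of a Hilbert space is *quasi-nonexpansive* if its fixed point set $F(S)$ is nonempty and $\|Sx-p\|\le\|x-p\|$ for all $x$ and all $p\in F(S)$. Given such mappings $S$ on $H_1$ and $T$ on $H_2$, and bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$, the split equality fixed point problem of Moudafi [9] asks for

$$x\in F(S),\quad y\in F(T)\quad\text{with}\quad Ax=By. \tag{1.1}$$

We write $\Gamma$ for the set of its solutions.

The simultaneous method of Moudafi and Al-Shemas [10] needs the norms of $A$ and $B$. Following López et al. [8], Zhao [17] replaced them by the quotient

$$\sigma_n=\frac{\|Ax_n-By_n\|^2}{\|A^*(Ax_n-By_n)\|^2+\|B^*(Ax_n-By_n)\|^2}$$

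and obtained weak convergence. We put $\sigma_n=\infty$ when $Ax_n=By_n$. Shehu, Ogbuisi and Iyiola [15] added an anchor $(u,v)$ in the manner of Halpern [5]:

$$\begin{cases}u_n=x_n-\gamma_nA^*(Ax_n-By_n),\\ x_{n+1}=(1-\alpha_n-t_n)u_n+\alpha_nSu_n+t_nu,\\ v_n=y_n+\gamma_nB^*(Ax_n-By_n),\\ y_{n+1}=(1-\alpha_n-t_n)v_n+\alpha_nTv_n+t_nv,\end{cases}\tag{1.2}$$

where, for some $\epsilon>0$,

$$\epsilon<\gamma_n<2\sigma_n-\epsilon\qquad\text{whenever }Ax_n\ne By_n. \tag{1.3}$$

**Theorem 1.1** ([15, Theorem 3.1]). *Suppose that $\Gamma\neq\emptyset$ and that $S-I$ and $T-I$ are demi-closed at $0$. Let $\alpha_n,t_n>0$ satisfy $\alpha_n+t_n<1$, $t_n\to0$, $\sum t_n=\infty$ and $0<\liminf\alpha_n\le\limsup\alpha_n<1$. Then (1.2)–(1.3) converges strongly to a point of $\Gamma$.*

The prototype parameters of [15] are

$$\alpha_n=\frac{n+1}{2(n+2)},\qquad t_n=\frac1{2(n+2)}. \tag{1.4}$$

No rate is given there, and [15, Remark 5.2] reports that the position of $\gamma_n$ in the interval had little influence in the experiments. We ask how much influence it can have.

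For linear equations without an anchor, much is known. A constant step gives a residual of order $N^{-1/2}$, and the optimal order is $N^{-1}$ [4, 11]. He et al. [6] showed that no fixed multiple of $\sigma_n$ in the interval improves on $N^{-1/2}$ in the worst case. Raydan and Svaiter [12] observed that varying the relaxation of steepest descent helps in practice. Young's Chebyshev steps [16] give acceleration. Lebedev and Finogenov [7] found an ordering of them which is stable under perturbations, and Agarwal, Goel and Zhang [1] refined its analysis. These orderings allow the error to increase, which (1.3) forbids for the gradient step. For anchored methods, rates have been obtained under source conditions [14] and under error bounds [3]. We know of no earlier result that optimizes over all steps in (1.3) in the presence of an anchor.

Our results concern the classes $\mathcal C_\nu$, $0\le\nu\le1$, of Definition 2.1. In these classes the mappings enlarge no spectral component of the error, and the starting point and the anchor satisfy a source condition of order $\nu$. For $\nu=0$ the source condition is only a bound on the norm. Put

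$$d_\nu=\max\Big\{\nu,\frac{4\nu}{3+2\nu}\Big\},\qquad r_\nu=\min\Big\{1,\frac{2+4\nu}{3+2\nu}\Big\}.$$

We prove that, with the parameters (1.4) and the best steps, the smallest distance to the solution and the smallest residual among $N$ iterates have worst-case orders $N^{-d_\nu+o(1)}$ and $N^{-r_\nu+o(1)}$ (Corollary 3.7). A constant step gives the exponents $\nu$ and $\min\{1,\nu+\frac12\}$. Hence the choice of steps improves the residual exponent exactly when $\nu<1/2$. No other nonincreasing sequence $\{t_n\}$ allowed by Theorem 1.1 gives better exponents (Theorem 3.3).

The value $r_0=2/3$ comes from the interaction of the anchor with (1.3), since neither alone prevents exponents close to $1$ (Proposition 4.2). In outline, the anchor maintains an error of size $1/N$ at the top of the spectrum. At residual $\varepsilon$, condition (1.3) then limits the steps to about $(N\varepsilon)^2$. Boundedness of the iterates limits the mean step to about the square root of this number. Further progress needs total step length $\varepsilon^{-2}$, so $N\cdot N\varepsilon\gtrsim\varepsilon^{-2}$.

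Section 5 shows that the exponent $2/3$ is not attainable if the compatibility assumption is dropped.

## 2. Preliminaries

On $H_1\times H_2$ put

$$G(x,y)=Ax-By,\qquad M=G^*G,\qquad U(x,y)=(Sx,Ty),\qquad a=(u,v).$$

With $z_n=(x_n,y_n)$ and $w_n=(u_n,v_n)$, scheme (1.2) reads

$$w_n=(I-\gamma_nM)z_n,\qquad z_{n+1}=(1-\alpha_n-t_n)w_n+\alpha_nUw_n+t_na,$$

and $\sigma_n=\|Gz_n\|^2/\|Mz_n\|^2\ge\|G\|^{-2}$. We always assume that $\alpha_n,t_n\ge0$ and $\alpha_n+t_n\le1$. A step is *admissible* if $0\le\gamma_n\le2\sigma_n$. This is weaker than (1.3).

Let $E$ be the spectral measure of $M$. For a vector $w$, put $\mu_w(\Delta)=\|E(\Delta)w\|^2$ and

$$\|w\|_\nu^2=\int\lambda^{-2\nu}\,d\mu_w(\lambda)\in[0,\infty].$$

Thus $\|w\|_0=\|w\|$, and $\|w\|_\nu\le1$ means that $w=M^\nu\xi$ with $\|\xi\|\le1$.

**Definition 2.1.** A problem is *compatible* at $\bar z\in\Gamma$ if

$$\|E(\Delta)(Uz-\bar z)\|\le\|E(\Delta)(z-\bar z)\|$$

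for every $z$ and every Borel set $\Delta$. The class $\mathcal C_\nu$ consists of the data $(A,B,S,T,z_1,a,\bar z)$ such that $S-I$ and $T-I$ are demi-closed at $0$, the problem is compatible at $\bar z$, and

$$\|z_1-\bar z\|_\nu\le1,\qquad\|a-\bar z\|_\nu\le1 .$$

Compatibility holds at every solution if $U$ is a linear contraction commuting with $M$. This covers $S=T=cI$ with $|c|\le1$, for arbitrary $A$ and $B$. It also covers the projections onto closed subspaces $C$ and $Q$ such that $C\times Q$ is invariant under $M$.

**Lemma 2.2.** *Consider a run of (1.2) on a problem compatible at $\bar z$.*

(i) *There are a finite measure $\mu$ and functions $f_n,f\ge0$ with $d\mu_{z_n-\bar z}=f_n^2\,d\mu$ and $d\mu_{a-\bar z}=f^2\,d\mu$ such that, $\mu$-almost everywhere,*

$$f_{n+1}\le(1-t_n)|1-\gamma_n\lambda|f_n+t_nf. \tag{2.1}$$

(ii) *If the steps are admissible, then $\|w_n-\bar z\|_\nu\le\|z_n-\bar z\|_\nu$ and*

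$$\|z_n-\bar z\|_\nu\le\max\{\|z_1-\bar z\|_\nu,\|a-\bar z\|_\nu\}.$$

(iii) *If $\|z-\bar z\|_\nu<\infty$, then $\|z-\bar z\|^{1+2\nu}\le\|Gz\|^{2\nu}\|z-\bar z\|_\nu$.*

*Proof.* (i) Choose $\mu$ dominating the spectral measures of the countably many vectors $z_n-\bar z$, $w_n-\bar z$, $Uw_n-\bar z$ and $a-\bar z$. For $w$ in their span put $[w]=(d\mu_w/d\mu)^{1/2}$. For every rational $s>0$,

$$\mu_{w+w'}\le(1+s)\mu_w+(1+1/s)\mu_{w'}.$$

Passing to densities and minimizing over $s$ gives $[w+w']\le[w]+[w']$. Compatibility and $M\bar z=0$ give

$$[Uw_n-\bar z]\le[w_n-\bar z]=|1-\gamma_n\lambda|\,[z_n-\bar z],$$

and (2.1) follows.

(ii) We may assume that $\gamma=\gamma_n>0$ and $\|z_n-\bar z\|_\nu<\infty$. For $\lambda>0$ we have $(\gamma\lambda-2)\big(\lambda^{-2\nu}-(\gamma/2)^{2\nu}\big)\le0$. Hence

$$\begin{aligned}\|w_n-\bar z\|_\nu^2-\|z_n-\bar z\|_\nu^2&=\gamma\int\lambda(\gamma\lambda-2)\lambda^{-2\nu}f_n^2\,d\mu\\&\le\gamma(\gamma/2)^{2\nu}\big(\gamma\|Mz_n\|^2-2\|Gz_n\|^2\big)\le0 .\end{aligned}$$

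The second claim follows by induction from (2.1) and Minkowski's inequality.

(iii) This is Hölder's inequality for $\mu_{z-\bar z}$. ∎

Let $\mathcal T_m$ be the Chebyshev polynomial of degree $m$. The next lemma is a form of its classical extremal property [13].

**Lemma 2.3.** *Let $N\ge2$, $0<\delta\le1/2$, and*

$$\zeta_j=\frac{1+\delta}2-\frac{1-\delta}2\cos\frac{j\pi}{N-1}\in[\delta,1],\qquad 0\le j<N. \tag{2.2}$$

*Every real polynomial $p$ of degree less than $N$ satisfies $|p(-\delta)|\le e^{4N\sqrt\delta}\max_j|p(\zeta_j)|$.*

*Proof.* The Lagrange basis polynomials for these nodes alternate in sign at $-\delta$. The polynomial $\mathcal T_{N-1}\big((1+\delta-2\lambda)/(1-\delta)\big)$ equals $(-1)^j$ at $\zeta_j$. So the absolute values of the basis polynomials at $-\delta$ sum to $\mathcal T_{N-1}\big((1+3\delta)/(1-\delta)\big)$. Finally, $(1+3\delta)/(1-\delta)\le1+8\delta\le\cosh(4\sqrt\delta)$. ∎

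We next construct the lists of steps used for the upper bound. Recursive lists of long and short steps also appear in [1, 2, 7]. The additional property needed here is that, before each step $\gamma$, all spectral components above $1/\gamma$ are already small.

Fix $0<\eta<1/2$, and put $\theta=\frac12+\eta$ and $L=(1-2^{-\eta})^{-2}$. Choose an even $h\ge2$ so large that $J=3h2^{h/2}+4$ satisfies

$$4LhJ\le2^{\theta h}. \tag{2.3}$$

In particular, $2^{\eta h}\ge6$ and $3L\le2^h$.

Let $g_1=\dots=g_4=1$. Let $g_5,\dots,g_J\in[2^{-h},1]$ be the reciprocals of the zeros of the Chebyshev polynomial of degree $J-4$ for the interval $[1,2^h]$. On this interval,

$$\prod_{j=1}^J|1-g_jx|\le2^{4h}\cdot2\Big(\frac{2^{h/2}-1}{2^{h/2}+1}\Big)^{J-4}\le2^{4h+1}e^{-6h}\le\frac14 .$$

By uniform continuity there is $\beta\in(0,1/2]$, depending only on $\eta$, such that

$$\psi(x)=\max_{1-\beta\le c\le1}|1-cx|$$

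satisfies $\prod_j\psi(g_jx)\le1/2$ on $[1,2^h]$. We have $\psi(x)\le\max\{1,x\}$ for $x\ge0$ and $\psi(x)\le e^{-x/2}$ on $[0,1]$. Put $\phi(x)=\max\{1/2,1-x\}$. Since $e^{-2x}\le\phi(x)$ for $x\ge0$, we obtain

$$\prod_{j=1}^J\psi(g_jx)\le\phi(x)\qquad(0\le x\le2^h). \tag{2.4}$$

A *word* $W$ is a finite list of numbers $\gamma\ge1$, called its letters, and $|W|$ is its length. A letter acts on nonnegative functions on $(0,1]$ by

$$q(\lambda)\mapsto\psi(\gamma\lambda)q(\lambda)+1.$$

Read from left to right, a word acts by an affine map $q\mapsto P_Wq+Q_W$. We call $W$ *$Y$-safe from $q$* if, starting from $q$, the current function just before each letter $\gamma$ is at most $Y\lambda^{-\theta}$ on $(1/\gamma,1]$.

For $0\le k<h$, let $W_k$ consist of $2^{k+2}$ letters equal to $1$. With powers denoting repetition, define recursively

$$F_{k,m}=W_0^{3m}\,W_1^{3(m-1)}\cdots W_k^{3(m-k)}\qquad(m\ge k+h),$$

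$$W_k=(2^kg_1)\,F_{k-h,k}\,(2^kg_2)\,F_{k-h,k}\cdots(2^kg_J)\,F_{k-h,k}\qquad(k\ge h).$$

All letters of $W_k$ and $F_{k,m}$ lie in $[1,2^k]$. Put

$$C_0=2^{h+2},\qquad b_k=2^{hJ+h}C_02^{\eta k},\qquad D=2^{hJ}+1,\qquad I_k=[2^{-k-1},1].$$

**Lemma 2.4.** *Let $k\ge0$, $m\ge k+h$ and $Y\ge6b_k$.*

(W1) $|W_k|\le C_02^{\theta k}$.

(W2) *On $(0,1]$, $P_{W_k}\le\phi(2^k\lambda)$ and $Q_{W_k}\le b_k\lambda^{-\theta}$.*

(W3) *If $q\le Y\lambda^{-\theta}$ on $(2^{-k},1]$, then $W_k$ is $DY$-safe from $q$.*

(F1) $|F_{k,m}|\le3LC_0(m-k)2^{\theta k}$.

(F2) *On $I_k$, $2^m\lambda P_{F_{k,m}}\le1/4$ and $Q_{F_{k,m}}\le3b_k\lambda^{-\theta}$.*

(F3) *If $q\le2^{m+1}Y\lambda^{1-\theta}$ on $I_k$, then $F_{k,m}$ is $DY$-safe from $q$, and its output is at most $Y\lambda^{-\theta}$ on $I_k$.*

*Proof.* We use induction, in two steps.

*Step 1: (W1)–(W3) up to index $k$ imply (F1)–(F3) up to index $k$.* Since $m-k+l\le(m-k)(l+1)$ for $l\ge0$,

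$$\sum_{j\le k}3(m-j)2^{\eta j}\le3L(m-k)2^{\eta k}. \tag{2.5}$$

The same inequality holds with $\theta$ in place of $\eta$ in the exponents. This gives (F1).

Let $\lambda\in I_k$, and let $j$ be the least index with $\lambda\in I_j$. Then $\lambda\le2^{-j}$ and $P_{W_j}(\lambda)\le1/2$, while every $P_{W_i}$ is at most $1$. Therefore

$$2^m\lambda P_{F_{k,m}}\le2^{m-j}2^{-3(m-j)}\le1/4.$$

As $P_{W_k}\le1/2$ on $I_k$, (2.5) also gives

$$\lambda^\theta Q_{F_{k,m}}\le2b_k+2^{-3(m-k)}\,3L(m-k)\,b_k\le3b_k .$$

This proves (F2).

Assume the hypothesis of (F3). By (F2), for each $j\le k$ the initial segment $F_{j,m}$ has output at most $(Y/2+3b_j)\lambda^{-\theta}\le Y\lambda^{-\theta}$ on $I_j$. If $j<k$, every copy of $W_{j+1}$ preserves this bound, because $Y/2+b_{j+1}\le Y$. Thus (W3) applies to each such copy. Its hypothesis is empty for $W_0$. This proves (F3).

*Step 2: proof of (W1)–(W3).* For $k<h$ we have $P_{W_k}\le e^{-2\cdot2^k\lambda}$ and $Q_{W_k}\le|W_k|\le C_0$, and safety is an empty condition.

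Let $k\ge h$. By induction and Step 1, (F1)–(F3) hold for $F=F_{k-h,k}$. By (2.3),

$$|W_k|\le J\big(1+3LC_0h2^{\theta(k-h)}\big)\le C_02^{\theta k}.$$

*Case 1: $\lambda\in I_{k-h}$.* Here $2^k\lambda\ge1$, so $\psi(2^kg_j\lambda)\le2^k\lambda$. By (F2), each block $(2^kg_j)F$ maps $q$ to at most $q/4+4b_{k-h}\lambda^{-\theta}$. Hence $P_{W_k}\le1/4$ and $Q_{W_k}\le\frac{16}3b_{k-h}\lambda^{-\theta}\le b_k\lambda^{-\theta}$.

*Case 2: $\lambda<2^{h-k-1}$.* Every letter of $F$ has multiplier at most $1$, so (2.4) bounds $P_{W_k}$. Each of the other $J$ letters has multiplier at most $2^h$. So every initial segment of $W_k$ maps $q$ to at most

$$2^{hJ}(q+|W_k|)\le2^{hJ}q+b_0\lambda^{-\theta}. \tag{2.6}$$

Taking $q=0$ completes (W2).

For (W3), suppose that the current function is at most $Y\lambda^{-\theta}$ on $I_{k-h}$ at the start of a block. This holds for the first block. After the letter $2^kg_j$, the function is at most $2^{k+1}Y\lambda^{1-\theta}$ on $I_{k-h}$. By (F3), the following copy of $F$ is $DY$-safe and restores the bound $Y\lambda^{-\theta}$ there. So this bound holds before every letter $2^kg_j$. On the rest of $(2^{-k},1]$, (2.6) gives the bound $DY\lambda^{-\theta}$ at all times. ∎

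## 3. Main results

The lower bounds use the following *model problem*. Take finitely or countably many numbers $\lambda_i\in(0,1]$, and let $H_1$ be the corresponding $\ell_2$ space. Let $H_3=H_1\times H_2$ and

$$Ax=\big((\sqrt{\lambda_i}\,x(i))_i,\,0\big),\qquad By=(0,y),\qquad S=I.$$

Choose $\xi\in H_1$ with $\|\xi\|\le1/8$ and $v\in H_2$ with $\|v\|=1/2$. Put

$$u(i)=\lambda_i^\nu\xi(i),\qquad x_1=u,\qquad y_1=v/2.$$

The mapping $T$ will be quasi-nonexpansive, with $T0=0$ and $T-I$ demi-closed at $0$.

Then $M=\operatorname{diag}(\lambda_i)\oplus I$, $\|G\|=1$ and $\Gamma=\{0\}$. Every $E(\Delta)$ acts on $H_2$ as $0$ or $I$, so the problem belongs to $\mathcal C_\nu$. Moreover, $v_n=(1-\gamma_n)y_n$ and $x_n(i)=p_n(\lambda_i)u(i)$, where

$$p_1=1,\qquad p_{n+1}(\lambda)=(1-t_n)(1-\gamma_n\lambda)p_n(\lambda)+t_n .$$

**Lemma 3.1.** *Run the model problem with admissible steps. Let $N\ge3$, $\rho>0$ and $0<\delta\le1/2$, with $N\sqrt\delta\ge\log N$. Assume that*

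(i) *$\|y_n\|\ge\rho$ for $n\le N$;*

(ii) *$\sum_{\lambda_i<\delta}\lambda_iu(i)^2<\rho^2/(2\delta)$;*

(iii) *each node (2.2) equals some $\lambda_i$ with $|u(i)|\ge N^{-4}$.*

*Then $p_n(\lambda_*)\ge1/2$ for all $n\le N$, where $\lambda_*=\sqrt\delta/(32N)$.*

*Proof.* We first show that $\gamma_n\le2/\delta$ for $n<N$. Otherwise let $n$ be the first exception. The recursion gives $|p_n|\le1$ on $[0,\delta]$. Admissibility then yields the contradiction

$$0\ge(\gamma_n-2)\|y_n\|^2+\sum_i\lambda_i(\gamma_n\lambda_i-2)x_n(i)^2\ge\frac{\rho^2}\delta-2\sum_{\lambda_i<\delta}\lambda_iu(i)^2>0 .$$

Now fix $n\le N$. Lemma 2.2(ii) gives $\|z_n\|\le1$, so $|p_n(\zeta_j)|\le N^4$ by (iii). By Lemma 2.3,

$$p_n(-\delta)\le N^4e^{4N\sqrt\delta}\le e^{8N\sqrt\delta}. \tag{3.1}$$

There are weights $\omega_m\ge0$ with sum $1$, independent of $\lambda$, such that

$$p_n(\lambda)=\sum_{m=1}^n\omega_m\prod_{j=m}^{n-1}(1-\gamma_j\lambda).$$

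Put $\Sigma=\sum_m\omega_m\sum_{j=m}^{n-1}\gamma_j$. Since $1+x\ge e^{x/2}$ on $[0,2]$, Jensen's inequality gives $p_n(-\delta)\ge e^{\delta\Sigma/2}$. Comparing with (3.1), we obtain $\Sigma\le16N/\sqrt\delta$.

Finally, $0\le\gamma_j\lambda_*\le1/(16N\sqrt\delta)\le1$. Hence $p_n(\lambda_*)\ge1-\lambda_*\Sigma\ge1/2$. ∎

**Theorem 3.2.** *Let $0\le\nu\le1$ and $\alpha_n\ge\alpha>0$ for all $n$. There are $c>0$ and $N_0$, depending only on $\alpha$, with the following property. Suppose that $N\ge N_0$ and $\tau:=\min_{n\le N}t_n\ge N^{-3/2}$, and put*

$$\Lambda=\min\big\{N^{-1},(\tau/N)^{2/(3+2\nu)}\big\}.$$

*Then there is a finite-dimensional problem in $\mathcal C_\nu$, with $\|G\|=1$, $S=I$ and $\Gamma=\{0\}$, on which every admissible sequence of steps gives*

$$\|z_n\|\ge c\Lambda^\nu,\qquad\|Ax_n-By_n\|\ge c\max\{\tau,\Lambda^{\nu+1/2}\}\qquad(n\le N). \tag{3.2}$$

*In general the mapping $T$ is discontinuous. For the parameters (1.4), one may take $T=-I$.*

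When $\tau$ is of order $1/N$, the two bounds in (3.2) are of orders $N^{-d_\nu}$ and $N^{-r_\nu}$.

*Proof.* We first choose $T$ so that, for some $c_0\in(0,1/4]$ and all admissible steps,

$$\|y_{n+1}\|\ge c_0t_n\qquad(n\ge1). \tag{3.3}$$

*Case 1: general parameters.* Let $H_2=\mathbb R^2$ and $v=(1/2,0)$. Put $Ty=(0,\|y\|/2)$ if the second coordinate of $y$ is nonnegative, and $Ty=(0,-\|y\|/2)$ otherwise. As $\|Ty\|=\|y\|/2$, this mapping is quasi-nonexpansive and $T-I$ is demi-closed at $0$.

The first coordinate of $y_{n+1}$ is at least $t_n/2-\|v_n\|$. The second has absolute value at least $\alpha\|v_n\|/2$. Comparing $\|v_n\|$ with $t_n/3$ gives (3.3) with $c_0=\alpha/6$.

*Case 2: the parameters (1.4).* Let $H_2=\mathbb R$, $v=1/2$ and $T=-I$. Since $1-2\alpha_n-t_n=t_n$, we have $y_{n+1}=t_n(v_n+1/2)$.

We show by induction that $\|x_n\|\le1/8$ and $|y_n|\le1/4$. Under these bounds, $\|w_n\|\le\|z_n\|$ gives $|v_n|<1/3$. Also $\|u_n\|\le\|x_n\|$. For $\gamma_n\le2$ this holds because $\lambda_i\le1$. For $\gamma_n>2$ it follows from $|v_n|\ge|y_n|$ and $\|w_n\|\le\|z_n\|$. Therefore $\|x_{n+1}\|\le1/8$ and $t_n/6\le y_{n+1}\le t_n\le1/4$. This completes the induction and gives (3.3) with $c_0=1/6$.

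In both cases put

$$\rho=c_0\tau,\qquad\delta=\min\big\{1/2,(\rho^2N^{1+2\nu})^{2/(3+2\nu)}\big\},\qquad\lambda_*=\frac{\sqrt\delta}{32N}.$$

Then

$$\delta\lambda_*^{1+2\nu}\le\rho^2,\qquad\lambda_*=\frac1{32}\min\Big\{\frac1{\sqrt2N},\Big(\frac\rho N\Big)^{2/(3+2\nu)}\Big\}\ge\frac{c_0\Lambda}{32}. \tag{3.4}$$

Since $\tau\ge N^{-3/2}$, we have $\delta\ge(c_0/N)^{4/3}$. So $N\sqrt\delta\ge\log N$ for large $N$.

Give $H_1$ one coordinate with eigenvalue $\lambda_*$ and $\xi(i)=1/12$. Add $N$ coordinates with the eigenvalues (2.2) and $\xi(i)=N^{-2}$. For large $N$ we have $\|\xi\|\le1/8$.

We check the hypotheses of Lemma 3.1. Condition (i) follows from (3.3) and $\|y_1\|=1/4$. Condition (ii) follows from (3.4). Condition (iii) holds because $\zeta_j^\nu\ge\delta\ge N^{-2}$. Thus, for $n\le N$, the first coordinate of $x_n$ is at least $\lambda_*^\nu/24$. Together with $\|Gz_n\|\ge\|y_n\|\ge\rho$, this proves (3.2). ∎

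Up to logarithms, the same exponents hold on one fixed problem, for every nonincreasing anchoring sequence allowed by Theorem 1.1.

**Theorem 3.3.** *Let $0\le\nu\le1$ and $\inf\alpha_n>0$, and let $\{t_n\}$ be nonincreasing with $\sum t_n=\infty$. There are a problem in $\mathcal C_\nu$ with $\|G\|=1$ and $\Gamma=\{0\}$, a constant $c>0$, and infinitely many $N$ such that every admissible sequence of steps gives*

$$\min_{n\le N}\|z_n\|\ge\frac{cN^{-d_\nu}}{\log^3N},\qquad\min_{n\le N}\|Ax_n-By_n\|\ge\frac{cN^{-r_\nu}}{\log^3N}.$$

*Proof.* Take $T$ and $c_0$ from the preceding proof. Since $\sum t_n=\infty$, infinitely many $N$ satisfy $t_N\ge1/(N\log^2N)$. We select $N_1<N_2<\cdots$ among them, and put

$$\rho_j=\frac{c_0}{N_j\log^2N_j},\qquad\delta_j=\min\Big\{\frac1{\log N_j},(\rho_j^2N_j^{1+2\nu})^{2/(3+2\nu)}\Big\},\qquad\lambda_{*j}=\frac{\sqrt{\delta_j}}{32N_j}.$$

The $j$th block of $H_1$ has one coordinate with eigenvalue $\lambda_{*j}$ and $\xi(i)=1/\log N_j$. It also has $N_j$ coordinates with the eigenvalues (2.2) for $(N_j,\delta_j)$ and $\xi(i)=N_j^{-2}$. Its contribution to $\|\xi\|^2$ is $\varepsilon_j=\log^{-2}N_j+N_j^{-3}$.

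Choose the $N_j$ to increase so fast that $\delta_j\le1/2$, $N_j\sqrt{\delta_j}\ge\log N_j$, and

$$\sum_j\varepsilon_j\le\frac1{64},\qquad\sum_{l>j}\varepsilon_l\le\frac{\rho_j^2}2,\qquad\delta_{j+1}\le\lambda_{*j}.$$

Apply Lemma 3.1 with $(N_j,\rho_j,\delta_j)$. Condition (i) follows from (3.3) and the monotonicity of $t_n$, and (iii) holds as before. In (ii), earlier blocks contribute nothing. Block $j$ contributes at most $\rho_j^2/(64\delta_j)$, and later blocks contribute at most $\rho_j^2/2\le\rho_j^2/(4\delta_j)$. Hence, for $n\le N_j$,

$$\|z_n\|\ge\frac{\lambda_{*j}^\nu}{2\log N_j},\qquad\|Gz_n\|\ge\max\Big\{\rho_j,\frac{\lambda_{*j}^{\nu+1/2}}{2\log N_j}\Big\}.$$

Since $\lambda_{*j}\ge cN_j^{-\max\{1,4/(3+2\nu)\}}\log^{-2}N_j$, the claim follows. For the residual with $\nu>1/2$, use the term $\rho_j$. ∎

We turn to the upper bound, with $\eta,\theta,h,\beta$ and the words of Section 2.

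**Lemma 3.4.** *Let the problem be compatible at $\bar z$, with $\|G\|\le1$. Let $0\le\nu\le1$, $k\ge0$, $s\ge h$, and let $t$ satisfy $2^{-s}\le t$ and $ts2^{\theta k}\le K$. Suppose that $\|z_{n_0}-\bar z\|_\nu\le R$ and $\|a-\bar z\|_\nu\le R$.*

*From index $n_0$ on, let $t_n\le t$, and let the steps be the successive letters of $F_{k,k+s}$, each multiplied by any factor in $[1-\beta,1]$. The steps need not be admissible. With $C$ depending only on $\eta$ and $K$, the following hold.*

(i) *If the letter due at index $n$ exceeds $\frac32\sigma_n$, then $\|Gz_n\|\le CRt2^{\theta k}$.*

(ii) *The iterate $z_n$ at the end of the word satisfies*

$$\|Gz_n\|\le CR\big[(s2^k)^{-\min\{1,\nu+1/2\}}+t2^{2\eta k}\big].$$

*If $k=0$, it also satisfies $\|z_n-\bar z\|\le CRs^{-\nu}$.*

*Proof.* In the notation of Lemma 2.2, put $g=\max\{f_{n_0},f\}$. Then

$$\int g^2\,d\mu\le\int\lambda^{-2\nu}g^2\,d\mu\le2R^2.$$

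Let $q_n$ be the successive functions produced by the word from $q_{n_0}=1/t$. By (2.1), $f_n\le tq_ng$ almost everywhere on $(0,1]$. On $I_k$ we have $1/t\le2^s\le2^{k+s+1}\lambda^{1-\theta}$. So (F3) applies with $Y=6b_k$.

(i) Let $\gamma\le2^k$ be the letter in question. Then

$$\tfrac32\|Gz_n\|^2<\gamma\|Mz_n\|^2\le\|Gz_n\|^2+\gamma\int_{\lambda>1/\gamma}\lambda^2f_n^2\,d\mu .$$

By safety, $\lambda f_n\le6Db_ktg$ in the last integral. Hence $\|Gz_n\|^2\le CR^2t^22^{(1+2\eta)k}$, which is (i).

(ii) On $I_k$, (F3) gives

$$tq_n\le Ct2^{\eta k}\lambda^{-\theta}. \tag{3.5}$$

Let $\lambda<2^{-k-1}$. Then every multiplier is at most $1$. Before the final $3s$ copies of $W_k$, the current function $q$ therefore satisfies $tq\le1+t|F_{k,k+s}|\le C$, by (F1). Also $tQ_{W_k}\le t|W_k|\le C/s$. By (W2),

$$tq_n\le C(1-2^k\lambda)^{3s}+\frac Cs\min\Big\{3s,\frac1{2^k\lambda}\Big\}\le C\min\Big\{1,\frac1{s2^k\lambda}\Big\}. \tag{3.6}$$

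Now $\|Gz_n\|\le\sqrt2R\sup_\lambda\lambda^{\nu+1/2}tq_n(\lambda)$, and (3.5)–(3.6) give the first estimate.

If $k=0$, then (3.5) and $t\le K/s$ extend the last bound in (3.6) to all of $(0,1]$. So $\lambda^\nu tq_n\le Cs^{-\nu}$. At $\lambda=0$, (2.1) gives $f_n\le g$, and $g^2\,d\mu$ has no mass there if $\nu>0$. The second estimate follows. ∎

**Algorithm 3.5.** Fix positive units $\ell_1,\ell_2,\dots$. For $i\ge1$, mark off $i$ consecutive slots of length $\lfloor2^i/i\rfloor$ in the range $2^i\le n<2^{i+1}$. Number them $k=0,\dots,i-1$.

In slot $k$, let $s$ be the largest integer with $3LC_0s2^{\theta k}\le\lfloor2^i/i\rfloor$. If $s\ge h$, take as steps the letters of $F_{k,k+s}$ multiplied by $\ell_i$. Abandon the word as soon as the step due exceeds $\frac32\sigma_n$. At every index not assigned a step in this way, take $\gamma_n=\min\{\ell_i,\sigma_n\}$.

By (F1), each word fits in its slot. All steps are admissible.

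**Theorem 3.6.** *Let $0<\eta<1/2$, $K\ge1$ and $t_n\le K/n$. Use Algorithm 3.5 with either*

(a) *$\ell_i=\ell$, where $0<\ell\le\|G\|^{-2}$; or*

(b) *$\ell_i=1/i$, which requires no information about $A$ and $B$.*

*Then, for every $\nu\in[0,1]$, every problem in $\mathcal C_\nu$ and every $N$,*

$$\min_{n\le N}\|z_n-\bar z\|\le CN^{-d_\nu+2\eta},\qquad\min_{n\le N}\|Ax_n-By_n\|\le CN^{-r_\nu+2\eta}.$$

*The constant depends only on $\eta$, $K$, and on $\ell$ in case (a) or $\|G\|$ in case (b). The bounds persist if each step is multiplied by an arbitrary factor in $[1-\beta,1]$. In case (a), condition (1.3) holds with $\epsilon=\ell/3$. In case (b), the steps are admissible but are not bounded away from zero.*

*Proof.* In case (a) we have $\sigma_n\ge\ell$ and $\ell/2\le\gamma_n\le\frac32\sigma_n$, which gives (1.3). In both cases, Lemma 2.2(ii) gives $\|z_n-\bar z\|_\nu\le1$ for all $n$. So it suffices to consider large $N$.

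Choose $i$ with $2^{i+1}\le N<2^{i+2}$. We may assume that $\ell_i\|G\|^2\le1$. Replace $G$ by $\sqrt{\ell_i}\,G$ and $\gamma_n$ by $\gamma_n/\ell_i$. This leaves the iterates and the ratios $\gamma_n/\sigma_n$ unchanged. We shall apply Lemma 3.4 with $t=K2^{-i}$ and $R=\ell_i^{-\nu}$. The factor $R$ and the return to the original $G$ together cost at most $Ci^{3/2}$.

*Case 1: $\nu\le1/2$.* Consider the slot

$$k=\Big\lfloor\frac{2i(1-2\nu)}{3+2\nu}\Big\rfloor\le\frac{2i}3 .$$

For large $i$, its parameter satisfies $s\ge c2^{i-\theta k}/i\ge\max\{h,i\}$ and $ts2^{\theta k}\le K$. So Lemma 3.4 applies. Whether the word is abandoned or completed, some $n\le N$ satisfies

$$\|Gz_n\|\le Ci^{3/2}\big[(s2^k)^{-\nu-1/2}+2^{-i+\theta k}\big].$$

By the choice of $k$,

$$s2^k\ge\frac ci\,2^{4i/(3+2\nu)-\eta i},\qquad2^{-i+\theta k}\le2^{(-r_\nu+\eta)i}.$$

Thus $\|Gz_n\|\le Ci^{5/2}2^{(-r_\nu+\eta)i}\le CN^{-r_\nu+2\eta}$. Since $2\nu r_\nu/(1+2\nu)=d_\nu$, Lemma 2.2(iii) gives the bound on the distance.

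*Case 2: $\nu>1/2$.* Consider the slot $k=0$. Its steps are at most $\ell_i\le\sigma_n$ in the original scale, so the word is completed. Here $s\ge c2^i/i$, and Lemma 3.4(ii) gives both bounds. ∎

**Corollary 3.7.** *Use the parameters (1.4), and let $0\le\nu\le1$. Take suprema over the problems in $\mathcal C_\nu$ with $\|G\|\le1$, and infima over the step sequences satisfying (1.3). Then*

$$\sup\,\inf\,\min_{n\le N}\|z_n-\bar z\|=N^{-d_\nu+o(1)},\qquad\sup\,\inf\,\min_{n\le N}\|Ax_n-By_n\|=N^{-r_\nu+o(1)}.$$

*The same holds if the suprema are restricted to linear $S$ and $T$.*

*Proof.* Combine Theorem 3.2, with $T=-I$, and Theorem 3.6(a), with $\ell=1$ and arbitrary $\eta$. ∎

For comparison, Lemma 3.4 with $k=0$ shows that the constant step $1$ gives the exponents $\nu$ and $\min\{1,\nu+\frac12\}$. No sequence with a fixed bound $\gamma_n\le\bar\gamma$ does better. Indeed, the model problem then has $p_n(\lambda)\ge1/2$ for $n\le N$ at $\lambda=1/(2N\bar\gamma)$, and (3.3) still holds with the mapping $T$ of Case 1. On $\mathcal C_0$, the best choice of steps thus lowers the worst-case number of iterations for residual $\varepsilon$ from order $\varepsilon^{-2}$ to $\varepsilon^{-3/2+o(1)}$.

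## 4. Some applications

### 4.1. Linear equations with inexact steps

For $S=T=I$, problem (1.1) is the equation $Ax=By$, and compatibility is automatic. Theorem 3.6 applies and tolerates a fixed relative error in the steps. Among rules with such a tolerance and with steps bounded below, its exponents are already optimal for this equation.

**Theorem 4.1.** *Let $0\le\nu\le1$, $\epsilon>0$, $0<\beta<1$ and $t_n\ge c_1/n$ with $c_1>0$. There is $c>0$ such that, for every large $N$, some finite-dimensional problem in $\mathcal C_\nu$ with $S=T=I$, $\|G\|=1$ and $\Gamma=\{0\}$ has the following property. For any rule that always proposes an admissible step of size at least $\epsilon$, one can multiply some of the proposed steps by $1-\beta$ so that*

$$\|z_n\|\ge cN^{-d_\nu},\qquad\|Ax_n-By_n\|\ge cN^{-r_\nu}\qquad(n\le N).$$

*Proof.* Use the model problem with $H_2=\mathbb R$, $T=I$ and $v=1/2$. If $\gamma$ is proposed, then $\gamma$ and $(1-\beta)\gamma$ are both admissible. They lead respectively to

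$$y'=(1-t_n)(1-\gamma)y_n+t_n/2,\qquad y''=y'+(1-t_n)\beta\gamma y_n .$$

Let $m=\max\{|y'|,|y''|\}$. Then $(1-t_n)\gamma|y_n|\le2m/\beta$. Since $|1-\gamma|\le(1+1/\epsilon)\gamma$,

$$t_n/2\le m+2(1+1/\epsilon)m/\beta .$$

Choosing the step that attains $m$ gives (3.3), with $c_0$ depending on $\epsilon$ and $\beta$. The rest of the proof of Theorem 3.2 applies with $\tau=c_1/N$. ∎

We do not know whether steps tuned in exact arithmetic can beat these exponents when $S=T=I$.

### 4.2. Removing the anchor or the restriction on the steps

**Proposition 4.2.** *Consider a problem in $\mathcal C_0$ with $\|G\|\le1$, and let $0<\eta<1/2$. For every large $N$, a residual of at most $CN^{-1+4\eta}$ can be reached within $2N$ iterations in each of the following cases:*

(a) *$t_n=0$, using only admissible steps;*

(b) *$t_n\le K/n$ with $K\ge1$, using positive steps that need not be admissible.*

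*The constant depends only on $\eta$ and $K$.*

*Proof.* Let $s=\lceil3\log_2N\rceil$, and let $k$ be the largest integer with $3LC_0s2^{\theta k}\le N$. Then $2^{-k/2}\le CN^{-1+2\eta}$ and $2^k\le N^2$.

In case (a), follow $F_{k,k+s}$ until it ends or a letter exceeds $\frac32\sigma_n$. Apply Lemma 3.4 with $t=N^{-3}$.

In case (b), take unit steps until $n=N$, and then follow the whole word. Apply Lemma 3.4(ii) with $t=K/N$. ∎

## 5. An example

The compatibility assumption cannot be dropped from Theorem 3.6, even for linear mappings on the real line.

**Example 5.1.** Let $H_1=H_2=H_3=\mathbb R$ and $\omega=(48N)^{-1/2}$. Use the parameters (1.4) and

$$Ax=\omega x,\quad By=y/2,\quad S=I,\quad T=-I,\quad u=x_1=1,\quad v=y_1=0.$$

Then $\|G\|\le1$ and $\Gamma=\{0\}$. Admissible steps give $\|w_n\|\le\|z_n\|\le1$, and $\gamma_n\le8$ whenever $Gz_n\neq0$. We claim that, for $n\le N$,

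$$|y_n|\le\omega,\qquad x_n\ge1-12(n-1)\omega^2\ge3/4 .$$

These bounds imply $\omega/4\le Gz_n\le3\omega/2$. Since $v_n=(1-\gamma_n/4)y_n+\gamma_n\omega x_n/2$, they give $|y_{n+1}|=t_n|v_n|\le5\omega/6$. They also give $x_{n+1}\ge u_n\ge x_n-12\omega^2$. The claim follows by induction. Thus every admissible sequence of steps has

$$\min_{n\le N}|Ax_n-By_n|\ge\frac1{4\sqrt{48N}} .$$

**Remark 5.2.** Our results do not conflict with the experiments of [15]. For the parameters tested there, $\|Uz\|\le q\|z\|$ with some $q<1$. Every admissible choice of steps then gives $\|z_{n+1}\|\le(1-(1-q)\alpha_n)\|z_n\|+t_n\|a\|$, and hence $\|z_n\|=O(1/n)$.
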